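# Efficiently Learning Linear Separators from a Label Oracle That Lies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the active version of the malicious noise model, introduced by Awasthi, Balcan and Long, the adversary commits to each label before it knows whether that label will be requested. We ask what happens when it may wait. Our label oracle sees each request and lies on up to $L$ requests of its choice. The learner can only ask about examples that it has sampled.

For isotropic log-concave distributions in $\mathbb R^d$, we give a polynomial-time algorithm that learns a homogeneous linear separator to error $\epsilon$ from $O(L+d\log(1/\epsilon))$ labels, while also tolerating malicious noise at rate $\Omega(\epsilon)$. The number of labels is optimal up to a constant factor.

For the Gaussian and uniform distributions we determine the exact fraction of lies that can be tolerated. For every $\rho<1/3$, a polynomial-time algorithm reaches error $\epsilon$ from $\mathrm{poly}(d,\log(1/\epsilon))$ labels, even if an adaptively chosen $\rho$ fraction of them are false. No algorithm tolerates $\rho=1/3$. For every $\rho<1/2$, one can still efficiently find a subspace of constant dimension that passes within $\epsilon$ of the target.

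## 1. Introduction

**Overview.** Awasthi, Balcan and Long [2017] showed that linear separators can be learned efficiently under log-concave distributions with malicious noise at rate $\Omega(\epsilon)$, using a number of labels polylogarithmic in $1/\epsilon$. Their model has an example generation oracle and a label revealing oracle, and only the first is malicious. The adversary must therefore spread its corruptions over a large unlabeled sample, of which the learner inspects a small random part.

An annotator who wants to mislead the learner has no such handicap, since it is told which examples matter. How many of the requested labels can be false?

In passive learning, falsifying a $\rho$ fraction of the labels forces error $\Omega(\rho)$. Existing localization arguments give no guarantee either. They need each of $\Theta(\log(1/\epsilon))$ rounds to succeed, and one round contains a vanishing fraction of the labels. We show that an efficient active learner can nevertheless reach arbitrarily small error with a constant fraction of lies. Under the Gaussian distribution the critical fraction is $1/3$. This is also the critical fraction for a computationally unbounded learner that may ask arbitrary yes/no questions.

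**Active Learning. Noise Models.** There is a distribution $D$ on $\mathbb R^d$ and an unknown unit vector $w^*$. The goal is to output $w$ with
$$\mathrm{err}(w)=\Pr_{x\sim D}[\mathrm{sign}(w\cdot x)\ne \mathrm{sign}(w^*\cdot x)]\le\epsilon .$$

With probability $1-\eta$, the example oracle draws $x\sim D$ and commits to the label $\mathrm{sign}(w^*\cdot x)$. With probability $\eta$, the adversary chooses both the example and its committed label. The learner receives only $x$.

The learner may request the label of any example it has received. The label oracle returns the committed label, except on at most $L$ requests, which we call *lies*. The adversary is computationally unbounded. It knows $w^*$ and the whole history of the computation, including the current request, but not future random draws. Appendix B treats a pool of examples known to the adversary in advance.

**Previous Work.** Searching a finite set with lies is the Rényi–Ulam game; see Rivest et al. [1980] and the survey of Pelc [2002]. The threshold $1/3$ for arbitrary questions is due to Berlekamp [1964]; see also Spencer and Winkler [1992]. Dereniowski et al. [2019] reach it with comparisons, using multiplicative weights.

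Two obstacles separate these results from our problem. There are exponentially many candidate separators. Also, a polynomial-size sample in high dimension is unlikely to contain anything close to a question that the learner has designed. The second obstacle is absent with malicious membership queries [Angluin et al. 1997]. In corrupted contextual search [Krishnamurthy et al. 2021; Paes Leme et al. 2022], regret $O(L+d\log(1/\epsilon))$ is known, but the learner sets the threshold of every question.

Margin-based localization goes back to Balcan et al. [2007]. Following Awasthi et al. [2017], label complexity nearly linear in $d$ was obtained for adversarial label noise [Yan and Zhang 2017; Shen 2021a] and for malicious noise [Shen 2021b]. In these works, and in the poisoning model of Balcan et al. [2022], corruption precedes the choice of queries. Chen et al. [2021] study corrupted active learning for general classes. They count corruptions over the whole unlabeled stream and do not give efficient algorithms for linear separators.

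### 1.1 Our Results

**Theorem 1.1.** *There are absolute constants $c,C>0$ and an algorithm $A_1$ with the following property. Let $D$ be isotropic log-concave, let $\eta\le c\epsilon$, and let*
$$n\ge C\big(L+d\log(1/(\epsilon\delta))\big).$$
*Then $A_1$ requests at most $n$ labels, runs in expected time $\mathrm{poly}(n,d,1/\epsilon)$, and with probability at least $1-\delta$ outputs $w$ with $\mathrm{err}(w)\le\epsilon$.*

The algorithm is given $n$ and need not know $L$. Our main result identifies the best coefficient of $L$ in the Gaussian case.

**Theorem 1.2.** *For every $\rho<1/3$ there are a constant $C$ and an algorithm $A_2$ with the following property. Let $D=N(0,I)$ and $\eta=0$, and let*
$$n\ge \big(d\log(1/(\epsilon\delta))\big)^C,\qquad L\le\rho n .$$
*Then $A_2$ requests at most $n$ labels, runs in expected time $n\,(d/(\epsilon\delta))^C$, and with probability at least $1-\delta$ outputs $w$ with $\mathrm{err}(w)\le\epsilon$.*

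The theorem also covers the uniform distribution on the ball or the sphere. Giving each example an independent $\chi_d$ length makes it Gaussian and preserves its label.

Berlekamp's argument shows that $1/3$ cannot be improved. Appendix A adapts it to our model.

**Proposition 1.3.** *Let $D$ be isotropic log-concave, let $d\ge2$, and let $\epsilon$ be below an absolute constant. No algorithm that requests at most $3L+1$ labels succeeds with probability greater than $2/3$ against every target and oracle, even when $\eta=0$.*

Even without noise, $\Omega(d\log(1/\epsilon))$ labels are necessary [Kulkarni et al. 1993; Balcan and Long 2013]. So Theorem 1.1 is optimal up to a constant factor for constant $\delta$.

*Table I. Polynomial-time guarantees against a lying oracle, for constant $\delta$.*

| Setting | Output | Fraction of lies | Labels |
|---|---|---|---|
| Log-concave, malicious noise $\Omega(\epsilon)$ | separator | a constant | $O(d\log(1/\epsilon))$ |
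| Gaussian or uniform | separator | any $\rho<1/3$ | $\mathrm{poly}(d,\log(1/\epsilon))$ |
| Gaussian or uniform | subspace of constant dimension | any $\rho<1/2$ | $\mathrm{poly}(d,\log(1/\epsilon))$ |

### 1.2 Techniques

**Reversible localization.** To recover from a burst of lies, the learner must be able to widen its band again, much as noisy binary search backtracks [Feige et al. 1994]. Algorithm $A_1$ is an active Perceptron [Dasgupta et al. 2009] in which the length of the weight vector sets the width of the band. Agreement lengthens the vector and disagreement shortens it. A single potential, a function of hyperbolic distance, measures progress in both direction and length. Malicious examples are handled by the soft outlier removal of Awasthi et al. [2017].

**Localization around a committee.** Near the threshold, almost every query must split the plausible hypotheses evenly. We keep weights on balls that might contain $w^*$, and localize around $k$ of them at once. We show that, for a random committee of $k$ balls, the resulting queries split *any* weighting evenly up to $O(1/\sqrt k)$. Committees come from Freund et al. [1997], Gaussian localization from Diakonikolas et al. [2018], and the weight update from Littlestone and Warmuth [1994]. Polynomially many balls suffice, by an adaptation of the Hermite dimension reduction of Diakonikolas et al. [2021].

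**Two questions in one query.** The committee procedure finds a low-dimensional subspace $V$ near $w^*$, and it remains to search inside $V$. If the two tasks used separate queries, the oracle could concentrate its lies on one of them. We therefore give each query a tiny designed component in $V$ and a random component orthogonal to $V$. If $w^*$ is close to $V$, the first component determines the label. If $w^*$ is far from $V$, the second does. The learner never needs to know which case holds. The general plan of passing from list decoding to unique decoding is familiar from interactive coding [Ghaffari and Haeupler 2014].

## 2. Preliminaries

We assume $d\ge2$ and $\epsilon,\delta<1/2$, and count real arithmetic at unit cost. We write $|x|$ for the Euclidean norm, $P_V$ for orthogonal projection onto $V$, and $\Phi$ for the standard normal distribution function. Other notation is local to each section.

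Let $h_j$ be the orthonormal Hermite polynomials. Let $H_j(g)$ be the symmetric tensor satisfying $\langle H_j(g),u^{\otimes j}\rangle=h_j(u\cdot g)$ for all unit vectors $u$. For standard Gaussian $g$ and any tensor $A$, we have $\mathbf E\langle H_j(g),A\rangle^2\le\|A\|_F^2$.

**Fact 2.1 (Sheppard's formula).** *If $X,X'$ are centered and jointly Gaussian with correlation $t$, then $\mathbf E[\mathrm{sign}X\,\mathrm{sign}X']=\frac2\pi\arcsin t$. In particular, if $\|X-X'\|_2\le s\|X\|_2$ with $s<1$, their signs differ with probability at most $s/2$.*

**Fact 2.2.** *If $\|X\|_p\le Ap^q$ for all $p\ge2$, then with probability $1-\delta$ the mean of $m$ independent copies of $X$ is within $O_q(A\log^{q+1}(1/\delta)/\sqrt m)$ of $\mathbf EX$.*

Fact 2.2 follows from the Marcinkiewicz–Zygmund and Markov inequalities. By hypercontractivity, it applies to Gaussian polynomials of bounded degree.

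## 3. Lies and malicious noise under log-concave distributions

This section proves Theorem 1.1. The algorithm $A_1$ is Algorithm 1, with parameters set in Section 3.2.

> **Algorithm 1. Perceptron with an adjustable band**
>
> 1. Set $W_0=0$.
> 2. For $t=0,\dots,n-1$, writing $W=W_t$:
>    - If $|W|\le1/32$, the band is $\mathbb R^d$. Otherwise it is $\{x:|W\cdot x|\le1/640\}$.
>    - Choose $x$ from the band with Algorithm 2 and request its label $y$.
>    - If $|W|\le1/32$, set $v=yx$. Otherwise set $v=p_0W$ if $yW\cdot x>0$, and $v=Kyx-(1-p_0)W$ if not.
>    - Let $W_{t+1}$ be the projection of $W+\kappa v$ onto the ball of radius $R$ about the origin.
> 3. Output a nonzero iterate that makes an angle of at most $2/R$ with more than half of $W_0,\dots,W_{n-1}$.

> **Algorithm 2. Choosing a query by soft outlier removal**
>
> 1. Draw fresh examples until $m$ of them, $x_1,\dots,x_m$, fall in the band.
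> 2. By semidefinite programming, find $q_i\in[0,1]$ such that $q_i=0$ whenever $|x_i|^2>C_0d/\zeta$, and
> $$\textstyle\sum_i q_i\ge(1-4\zeta)m,\qquad \sum_i q_ix_ix_i^{\top}\preceq2C_0mI .$$
> 3. Return $x_i$ with probability proportional to $q_i$. If the program is infeasible, use the pair $(x,y)=(0,1)$ and make no request.

### 3.1 Relevant properties of isotropic log-concave distributions

The one-dimensional marginals of $D$ have density at most $1$. Its two-dimensional marginals have density at least $c$ on the disk of radius $1/9$, and at most $Ce^{-c|x|}$ everywhere, for absolute constants $c,C>0$ [Lovász and Vempala 2007; Klivans et al. 2009].

**Lemma 3.1.** *There are absolute constants $c_0\in(0,1)$ and $C_0$ such that the following holds. Let $w$ be a unit vector at angle $\theta\in[0,\pi]$ from $w^*$, let $0<r\le1/20$, and let $D'$ be $D$ conditioned on $|w\cdot x|\le r$.*

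*(a) $c_0\theta\le\mathrm{err}(w)\le C_0\theta$, and the band has probability between $c_0r$ and $2r$.*

*(b) Under both $D$ and $D'$, the second and fourth moments in every direction are at most $C_0$.*

*(c) Under $D'$, the vectors $w$ and $w^*$ disagree with probability at most $C_0\theta/r$.*

*(d) If $\theta\ge\lambda r$ with $0<\lambda\le1$, then $\Pr_{D'}[w\cdot x>0,\ w^*\cdot x\le-\lambda r/120]\ge c_0\lambda$.*

*Proof.* Parts (a)–(c) follow by integrating the density bounds. For (d), take coordinates in which $w=(1,0)$ and $w^*=(\cos\theta,\sin\theta)$. The rectangle $[\lambda r/120,\lambda r/60]\times[-1/10,-1/20]$ lies in both the band and the disk, so it has $D'$-probability $\Omega(\lambda)$. Let $x$ lie in this rectangle. If $\theta\le\pi/2$, then $w^*\cdot x\le\lambda r/60-\lambda r/(10\pi)\le-\lambda r/120$. If $\theta>\pi/2$, then $w^*\cdot x\le-(|\cos\theta|+\sin\theta)\lambda r/120\le-\lambda r/120$. ∎

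### 3.2 Parameters for the algorithm

Set $R=\max\{10,3C_0/\epsilon\}$, $p_0=c_0/2$ and $g=p_0/200$. The absolute constant $K\ge1$ is fixed in Lemma 3.4. After that we fix a sufficiently small absolute constant $\zeta\le1/8$. Finally, $\kappa$ is a sufficiently small multiple of $1/d$, and $m$ is a sufficiently large multiple of $d^2$.

Every band has probability $\Omega(\epsilon)$. We take the constant $c$ in Theorem 1.1 small enough that $\eta\le\zeta(1-\eta)\Pr_D[\text{band}]$ always holds.

Call a pair $(x,y)$ *ideal* if $x$ is drawn from $D$ conditioned on the band and $y=\mathrm{sign}(w^*\cdot x)$.

**Lemma 3.2.** *Condition on the history before a call to Algorithm 2. The returned example and its committed label are within total variation distance $6\zeta$ of an ideal pair. Moreover, $\mathbf E\,xx^{\top}\preceq4C_0I$ and $|x|^2\le C_0d/\zeta$.*

*Proof.* With probability at least $1-\zeta$, no malicious example arrives before the next clean example in the band. This event is independent of the value of that clean example. We can therefore couple the $x_i$ and their committed labels with independent ideal pairs $(x_i',y_i')$, so that each index disagrees with conditional probability at most $\zeta$.

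By Markov's inequality, $|x_i'|^2>C_0d/\zeta$ with probability at most $\zeta$. By Lemma 3.1(b) and Chebyshev's inequality, the following both hold with probability $1-\zeta$: at most $4\zeta m$ indices disagree or are too long, and $\sum_i x_i'x_i'^{\top}\preceq2C_0mI$. In that case the indicator of the remaining indices is feasible.

Any feasible $q$, once normalized, is within $4\zeta$ of uniform. A uniform index gives a pair within $\zeta$ of ideal. Adding the three errors gives $6\zeta$. The last two claims follow from the constraints. ∎

### 3.3 The progress in each iteration

Let $a=\sqrt{1+R^{-2}}$. For $W$ at angle $\theta$ from $w^*$, define
$$N=\sqrt{1+|W|^2},\qquad\Lambda=aN-W\cdot w^*,\qquad\varphi(W)=\ln\Lambda,\qquad\Gamma=N\Lambda .$$
Up to a constant factor, $\Lambda$ is the hyperbolic cosine of the distance from $W$ to $Rw^*$ in the hyperboloid model. We have
$$\Gamma=\Gamma_0+N|W|(1-\cos\theta),\qquad\Gamma_0=(a-1)N^2+\frac N{N+|W|}\ge\frac12 .\tag{1}$$
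Also, $\Gamma_0-a=|W|(a|W|-N)$, so $\Gamma_0\le a$ when $|W|\le R$.

**Lemma 3.3.** *We have $|\nabla\varphi|\le3$ and $\nabla\varphi\cdot W=1-a/\Gamma\in[-3,1]$. In every iteration,*
$$\varphi(W_{t+1})\le\varphi(W)+\kappa\,\nabla\varphi(W)\cdot v+16\kappa^2(1+K^2|x|^2).$$

*Proof.* The gradient is $\nabla\varphi=(aW/N-w^*)/\Lambda$, and its numerator has squared norm at most $2a\Lambda/N$. So $|\nabla\varphi|^2\le2a/\Gamma\le9$. Also $\nabla\varphi\cdot W=(\Lambda-a/N)/\Lambda$.

At any point $U$, the Hessian of $\varphi$ is at most the positive semidefinite form $Q=(a/\Gamma)(I-UU^{\top}/N^2)$, with $N$ and $\Gamma$ evaluated at $U$. This form satisfies $Q(U)\le4$ and $Q(x)\le4|x|^2$.

Write $v=sx+s'W$ with $|s|\le K$ and $|s'|\le1$. If $U=W+\tau v$ with $0\le\tau\le\kappa\le1/2$, then $v=(sx+s'U)/(1+\tau s')$. Hence $Q(v)\le32(1+K^2|x|^2)$, and Taylor's theorem gives the stated bound for $\varphi(W+\kappa v)$.

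The projection cannot increase $\varphi$, because the radial derivative of $\Lambda$ is $a|W|/N-\cos\theta$, which is nonnegative for $|W|\ge R$. ∎

**Lemma 3.4.** *For a suitable absolute constant $K$, the following holds whenever $|W|\le R$ and $(x,y)$ is ideal. We have $\mathbf E[\nabla\varphi\cdot v]\le g/100$. Moreover, $\mathbf E[\nabla\varphi\cdot v]\le-g$ unless $W\neq0$ and $\theta\le1/R$.*

*Proof.* Suppose first that $|W|\le1/32$. Since $\mathbf E|w^*\cdot x|\ge1/8$ and $\Lambda\le3$, the expectation is at most $(a|W|-1/8)/\Lambda\le-1/48\le-g$.

Now suppose $|W|>1/32$. Then $|W|\le N\le33|W|$, and the band has half-width $r=1/(640|W|)=\Theta(1/N)$, which is at most $1/20$. Let $p$ be the probability that $W$ misclassifies $x$. On a mistake, $\nabla\varphi\cdot yx\le-|w^*\cdot x|/\Lambda$. Therefore
$$\mathbf E[\nabla\varphi\cdot v]\le(p_0-p)\Big(1-\frac a\Gamma\Big)-\frac K\Lambda\,\mathbf E\big[|w^*\cdot x|\,\mathbf 1_{\text{mistake}}\big].\tag{2}$$
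Fix a small constant $c_1\le1/100$ and a large constant $C_1$.

*Case $\theta N\le c_1$.* By Lemma 3.1(c), $p\le p_0/2$. By (1), $\Gamma\le\Gamma_0+c_1^2/2$.

If $|W|\le R/10$, then $\Gamma_0\le1/100+33/34$, so $\Gamma\le0.99$. Then (2) is at most $-p_0/200=-g$.

If $|W|>R/10$, then $\theta\le1/R$. Since $\Gamma_0\le a$, (2) is at most $p_0c_1^2/2\le g/100$.

*Case $\theta N\ge C_1$.* Here $\theta\ge r$, so $p\ge2p_0$ by Lemma 3.1(d). By (1), $\Gamma\ge2a$. So (2) is at most $-p_0/2$.

*Case $c_1<\theta N<C_1$.* Lemma 3.1(d) applies with a constant $\lambda$, so the expectation on the right of (2) is $\Omega(1/N)$. By (1), $\Lambda=O(1/N)$. The first term of (2) is at most $3$, so a large enough $K$ makes (2) at most $-1$. ∎

### 3.4 Putting it together

*Proof of Theorem 1.1.* In iteration $t$, let $G_t$ be the value that $\nabla\varphi\cdot v$ would take with the committed label, and let $Z_t=K|\nabla\varphi\cdot x|+3$. For either label, $|\nabla\varphi\cdot v|\le Z_t$. So for any $M>0$, the actual value satisfies
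$$\nabla\varphi\cdot v\le G_t+2(Z_t-M)_++2M\cdot\mathbf 1[\text{answer }t\text{ is a lie}].$$

Condition on the past. Under both the actual and the ideal law, $\mathbf EZ_t^2\le C_2$ for a constant $C_2$ that does not depend on $\zeta$. By Lemma 3.2 and Cauchy–Schwarz, $\mathbf EG_t$ exceeds its ideal value by at most $2\sqrt{6\zeta C_2}$. Also, $\mathbf E\,2(Z_t-M)_+\le2C_2/M$. Choose the constants $\zeta$ and $M$ so that both quantities are at most $g/100$. Then choose $\kappa=\Theta(1/d)$ so that $16\kappa(1+K^2|x|^2)\le g/100$ always.

The variables $G_t+2(Z_t-M)_+$ are bounded by $O(\sqrt d)$, and $n\ge Cd\log(1/\delta)$. By Azuma's inequality, with probability $1-\delta$ their sum exceeds the sum of their conditional means by at most $gn/100$.

Let $B$ count the iterates among $W_0,\dots,W_{n-1}$ that are zero or have $\theta>1/R$. Summing Lemma 3.3 and using Lemma 3.4,
$$\frac{\varphi(W_n)-\varphi(W_0)}\kappa\le-gB+\frac{gn}{20}+2ML .$$
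By (1), the left side is at least $-\ln(8R)/\kappa=-O(d\log(1/\epsilon))$. For large enough $C$, this gives $B<n/2$.

Thus more than half of the iterates are within angle $1/R$ of $w^*$. Any of them qualifies in Step 3, and every qualifying iterate is within angle $3/R$ of $w^*$. By Lemma 3.1(a), the output has error at most $\epsilon$. Each iteration draws $O(d^2/\epsilon)$ examples in expectation and solves one semidefinite program. ∎

## 4. Learning with any fraction of lies below one third

This section proves Theorem 1.2. Throughout, *constant* means depending only on a slack parameter $\gamma$. We first analyze a decoder that draws its queries from Gaussians of its choice. Section 4.6 obtains all queries from the example oracle.

**Theorem 4.1.** *For each $\gamma\in(0,1/2)$ there is a constant $C_3$ such that the following holds. Let $d\ge1$, $0<\alpha,\delta<1/2$ and $n\ge(d\log(1/(\alpha\delta)))^{C_3}$. Algorithm 3 makes $n$ queries, runs in time $n(d/\alpha)^{C_3}$, and outputs a subspace $U$ of dimension at most $C_3$. Each query is drawn from some $N(0,\Sigma)$ with*
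$$\alpha^{C_3}I\preceq\Sigma\preceq I,\qquad\mathrm{rank}(I-\Sigma)\le C_3 .$$
*For every unit vector $w^*$ and every adaptive oracle, with probability $1-\delta$, either $\mathrm{dist}(w^*,U)\le\alpha$ or more than $(1/2-\gamma)n$ answers differ from $\mathrm{sign}(w^*\cdot x)$.*

We write $(w,r)$ for the closed ball with center $w$ and radius $r$. On input $x$, this ball predicts $+1$ with probability $\Phi(w\cdot x/r)$. Its *loss* on a batch $(x_1,y_1),\dots,(x_m,y_m)$ is
$$\ell(w,r)=\frac1m\sum_l\Phi(-y_l\,w\cdot x_l/r).$$
A *committee* $S$ is a $k$-tuple of balls $(w_i,r_i)$, with repetitions allowed. Its *span* is the span of its centers, and its covariance is
$$\Sigma_S=\Big(I+\sum_{i\le k}w_iw_i^{\top}/r_i^2\Big)^{-1}.$$
A ball is *terminal* if its radius is at most $r_0$. The *children* of a ball are defined in Section 4.3.

> **Algorithm 3. Subspace decoding by localization around committees**
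>
> 1. Start with the single ball $(0,1)$, of weight $1$.
> 2. Repeat $T$ times:
>    - Choose a committee $S$ by applying Lemma 4.2 to the normalized weights.
>    - Query $m$ independent points from $N(0,\Sigma_S)$.
>    - Multiply the weight of each ball by $1-\nu\,\ell(w,r)$.
>    - Add the children of every nonterminal ball. Each child gets $\nu^2/(2b+1)$ times its parent's new weight. The parent is kept.
> 3. Call a terminal center *popular* if it has norm at most $2$ and lies within $2r_0/\nu$ of the committee's span in at least $\gamma T/2$ batches.
> 4. Start with $U=\{0\}$. While some popular center is more than $\alpha/2$ from $U$, add it to the span. Output $U$.

### 4.1 Parameters for the algorithm

Let $\nu=\gamma/20$ and $k=\lceil\nu^{-2}\rceil$. Expand $\mathrm{sign}(a+z)=\sum_{j\ge0}c_j(a)h_j(z)$. Then $c_0(a)=2\Phi(a)-1$ and $|c_j(a)|\le1$.

As $a$ ranges over $[-\infty,\infty]$, these threshold functions form a compact subset of Gaussian $L^2$. So there is a constant $q\ge1$ such that
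$$\sum_{j>q}c_j(a)^2\le\nu^2\quad\text{for all }a.\tag{3}$$
Set
$$b=k+1+q\lceil4q^2/\nu^2\rceil,\qquad\beta'=\frac\nu{6q},\qquad\beta=\frac{\beta'}{\sqrt b},\qquad r_0=\nu\Big(\frac\alpha{4\sqrt{k+1}}\Big)^{k+1},$$
$$H=\Big\lceil\frac{2\ln(1/r_0)}{\beta^2}\Big\rceil,\qquad T=\Big\lceil\frac H\nu\Big(1+\frac1\nu\ln\frac{2b+1}{\nu^2}\Big)\Big\rceil,\qquad m=\lfloor n/T\rfloor .$$
Note that $T=O(\log(1/\alpha))$. The fewer than $T$ leftover queries are drawn from $N(0,I)$ and ignored.

### 4.2 Analysis of the committee

**Lemma 4.2.** *Let $p$ be a distribution on finitely many balls, and let $F(x)=\mathbf E_{(w,r)\sim p}[2\Phi(w\cdot x/r)-1]$. Some committee $S$ from the support of $p$ satisfies*
$$\mathbf E_{x\sim N(0,\Sigma_S)}F(x)^2\le\frac1{k+1}.$$
*It can be found in time polynomial in $d$ and the size of the support.*

*Proof.* Draw $k+2$ balls $(w_i,r_i)$ independently from $p$. Let $X\sim N(0,I)$ and $Z_i\sim N(0,1)$ be independent, and put $Y_i=w_i\cdot X+r_iZ_i$. Given the balls, $Y$ is a nondegenerate Gaussian vector. Let $\Theta$ be its inverse covariance matrix.

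For $i\ne j$, let $S$ consist of the other $k$ balls, and define
$$s_{ij}=\mathbf E\big[\mathrm{sign}Y_i\,\mathrm{sign}Y_j\ \big|\ Y_l=0\text{ for all }l\ne i,j\big].$$
Under this conditioning, $X\sim N(0,\Sigma_S)$, while $Z_i$ and $Z_j$ are unaffected. So the average of $s_{ij}$ over the choice of balls $i$ and $j$ is $\mathbf E_{x\sim N(0,\Sigma_S)}F(x)^2$.

The conditional correlation of $Y_i$ and $Y_j$ is $-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$. By Fact 2.1, $s_{ij}=-\mathbf E[\mathrm{sign}Y_i'\,\mathrm{sign}Y_j']$, where $Y'\sim N(0,\Theta)$. Hence
$$\sum_{i\ne j}s_{ij}=(k+2)-\mathbf E\Big(\sum_i\mathrm{sign}Y_i'\Big)^2\le k+2 .$$
There are $(k+2)(k+1)$ terms, all with the same expectation. So the claimed bound holds on average over $S$. To find $S$, enumerate all $k$-tuples and evaluate $\mathbf EF^2$ by Fact 2.1. ∎

### 4.3 The loss of a ball in each iteration

Fix a committee $S$, a ball $(w,r)$ and a labeled batch. Put $a_l=w\cdot x_l/r$ and $g_l=\Sigma_S^{-1/2}x_l$. For $1\le j\le q$, form the tensor
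$$A_j=\frac1m\sum_l y_l\,c_j(a_l)\,H_j(g_l),$$
and view it as a $d\times d^{j-1}$ matrix. Let $\mathcal B_j$ be the span of its top $\lceil4q^2/\nu^2\rceil$ left singular vectors, or of all of them if there are fewer. Let $\mathcal B_0$ be spanned by $w$ and the committee's centers.

The space $\mathcal B=\mathcal B_0+\dots+\mathcal B_q$ has dimension at most $b$. The *children* of $(w,r)$ are the balls of radius $r\sqrt{1-\beta^2}$ centered at $w$ and at the points $w\pm\beta re$, where $e$ ranges over an orthonormal basis of $\mathcal B$. There are at most $2b+1$ children, and any line of descent becomes terminal within $H$ generations.

**Lemma 4.3.** *Suppose $(w,r)$ contains $w^*$. With probability $1-\delta/T$ over $x_1,\dots,x_m$, the following hold for every choice of answers. Here $\lambda$ is the fraction of answers that differ from $\mathrm{sign}(w^*\cdot x_l)$.*

*(a) The weighted average loss of all current balls is at least $1/2-\nu$.*

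*(b) If $(w,r)$ is not terminal, then either one of its children contains $w^*$, or $\ell(w,r)\le\lambda+3\nu$.*

*(c) If $(w,r)$ is terminal, then either $w^*$ is within $r_0/\nu$ of the committee's span, or $\ell(w,r)\le\lambda+3\nu$.*

*Proof.* Every concentration statement below concerns the unlabeled points only. Each follows from Fact 2.2 and the lower bound on $n$.

(a) By Lemma 4.2, $\mathbf E|F|\le\nu$, so the empirical mean of $|F|$ is at most $2\nu$. The weighted average loss equals $\frac12-\frac1{2m}\sum_ly_lF(x_l)$.

(b) Let $u=(w^*-w)/r$, so $|u|\le1$. If $|u|^2\le1-\beta^2$, the central child contains $w^*$. If $|u\cdot e|\ge\beta$ for a basis vector $e$, then $|u\mp\beta e|^2\le1-\beta^2$ for one choice of sign, and again a child contains $w^*$. So if no child contains $w^*$, then
$$|u|^2>1-\beta^2\quad\text{and}\quad|P_{\mathcal B}u|\le\beta'.\tag{4}$$

In particular, we may assume that $|u|^2>1-\beta^2$ and $|P_{\mathcal B_0}u|\le\beta'$. These two conditions do not depend on the batch. Let $u_0$ be the normalized projection of $u$ onto $\mathcal B_0^\perp$. Then $|u-u_0|\le2\beta'$. The variable $Z=u_0\cdot x=u_0\cdot g$ is standard normal and independent of $a=w\cdot x/r$.

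The correct label is $\mathrm{sign}(a+u\cdot x)$. With the required probability, three things hold.

1. The correct label differs from $\mathrm{sign}(a+Z)$ on at most a $\nu$ fraction of the batch. Indeed, by Fact 2.1 they differ with probability at most $\beta'$.
2. The empirical mean of $\big|\mathrm{sign}(a+Z)-\sum_{j\le q}c_j(a)h_j(Z)\big|$ is at most $2\nu$. Indeed, by (3) its expectation is at most $\nu$.
3. For all $j\le q$ and all tensors $A$, we have $\frac1m\sum_l\langle H_j(g_l),A\rangle^2\le4\|A\|_F^2$. This follows from entrywise concentration of the second moment matrix of $H_j$.

By item 3 and Cauchy–Schwarz, $\|A_j\|_F\le2$ for any answers. So the singular values not used in $\mathcal B_j$ are at most $\nu/q$. If no child contains $w^*$, then (4) gives $|P_{\mathcal B}u_0|\le3\beta'$, and
$$\Big|\frac1m\sum_ly_lc_j(a_l)h_j(Z_l)\Big|=|\langle A_j,u_0^{\otimes j}\rangle|\le|A_j^{\top}u_0|\le6\beta'+\frac\nu q=\frac{2\nu}q .$$
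Sum this over $1\le j\le q$ and use items 1 and 2 to obtain
$$2\,|\ell(w,r)-\lambda|=\Big|\frac1m\sum_ly_l\big(\mathrm{sign}(w^*\cdot x_l)-c_0(a_l)\big)\Big|\le6\nu .$$

(c) If $w^*$ is more than $r_0/\nu$ from the span, then $w^*\cdot x$ has standard deviation at least $r_0/\nu$. The ball predicts $\mathrm{sign}(w\cdot x+rZ')$ for an independent standard normal $Z'$, and $\|w\cdot x+rZ'-w^*\cdot x\|_2\le\sqrt2\,r_0$. By Fact 2.1, the prediction is incorrect with probability at most $\nu$. Its error probability averaged over the batch is therefore at most $2\nu$, and $\ell(w,r)\le\lambda+2\nu$. ∎

### 4.4 Analysis of the subspace decoder

*Proof of Theorem 4.1.* We track one ball containing $w^*$, starting from $(0,1)$. Whenever the tracked ball acquires a child containing $w^*$, we move to that child. There are at most $H$ moves. The tracked ball is determined before each batch, so with probability $1-\delta$, Lemma 4.3 holds for it in every batch.

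Call a batch a *hit* if the tracked ball is terminal and $w^*$ is within $r_0/\nu$ of the committee's span. Let $T_{\rm hit}$ be the number of hits, and let $\mathcal L$ be the total loss of the tracked balls. Suppose at most $(1/2-\gamma)n$ answers are wrong. Then the fractions $\lambda$ sum to at most $(1/2-\gamma+\nu)T$. By Lemma 4.3(b) and (c),
$$\mathcal L\le(1/2-\gamma+4\nu)T+H+T_{\rm hit}.\tag{5}$$

By Lemma 4.3(a), each batch multiplies the total weight by at most
$$(1+\nu^2)\big(1-\nu(1/2-\nu)\big)\le e^{-\nu(1/2-2\nu)} .$$
The final tracked ball has weight at least $e^{-\nu\mathcal L-\nu^2T}\big(\nu^2/(2b+1)\big)^H$. This cannot exceed the total weight, so
$$\mathcal L\ge(1/2-3\nu)T-\frac H\nu\ln\frac{2b+1}{\nu^2}.\tag{6}$$
By (5), (6) and the choice of $T$, we get $T_{\rm hit}\ge(\gamma-8\nu)T\ge\gamma T/2$. The center of the final tracked ball is within $r_0$ of $w^*$, so it is popular. Hence $\mathrm{dist}(w^*,U)\le\alpha/2+r_0\le\alpha$.

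We next bound the dimension of $U$. If Step 4 selected more than $2k/\gamma$ centers, then some $k+1$ of them would be within $2r_0/\nu$ of the same committee's span. By the selection rule, the parallelepiped they generate has volume greater than $(\alpha/2)^{k+1}$. However, the singular values of their matrix are all at most $2\sqrt{k+1}$, and the smallest is at most $2\sqrt{k+1}\,r_0/\nu$. So the volume is at most $(2\sqrt{k+1})^{k+1}r_0/\nu=(\alpha/2)^{k+1}$, a contradiction.

There are at most $(2b+2)^T=\alpha^{-O(1)}$ balls, which gives the running time. All radii are at least $r_0/2$, and summing a geometric series shows that all centers have norm at most $2/\beta$. This gives the bounds on $\Sigma$. ∎

### 4.5 Splitting the candidates in a subspace

The learner draws $m_0=O((d/\epsilon)\log(1/(\epsilon\delta)))$ independent uniform unit vectors $f_i$, without requesting labels. The hyperplanes $f_i^\perp$ divide space into *cells*. Put $\sigma=\delta/(8m_0\sqrt d)$. With probability $1-\delta/2$,
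$$\text{every }w\text{ in the cell of }w^*\text{ has }\mathrm{err}(w)\le\epsilon,\quad\text{and}\quad|f_i\cdot w^*|\ge2\sigma\text{ for all }i.\tag{7}$$
The first statement is the VC bound for consistent hypotheses [Blumer et al. 1989]. The second follows from $\Pr[|f_i\cdot w^*|\le t]\le t\sqrt d$ and a union bound.

A *candidate* is a unit vector $c$ with $|f_i\cdot c|\ge\sigma$ for all $i$. Candidates in different cells are at least $2\sigma$ apart. We also use a symbol $\bot$, belonging to no cell, which stands for the targets not yet discovered.

**Lemma 4.4.** *There is $\mu=\Theta(\gamma^2\sigma/\sqrt d)$, with $\mu\le\sigma$, for which the following holds. Let $p$ be a distribution on $\bot$ and finitely many candidates in a subspace $V$. Suppose that either two cells have mass at least $1/3$, or every cell has mass at most $1/3$. Then in expected polynomial time one can find $\xi\in V$ with $|\xi|\le1$ such that*
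$$\tfrac12p(\bot)+p\{c:y\,c\cdot\xi\le-\mu\}\ge\tfrac13-\gamma\qquad\text{for both }y=\pm1 .$$

*Proof.* In the first case, take $\xi=P_Vf_i$ for an $f_i$ that separates the two cells.

In the second case, let $g,g'$ be independent standard Gaussians in $V$. Let the integer $M$ be a large multiple of $1/(\gamma\sigma)$, and put $\xi_l=g\cos(\pi l/M)+g'\sin(\pi l/M)$ for $0\le l\le M$.

Call two candidates *aligned* if their images under $c\mapsto(c\cdot g,c\cdot g')$ make an angle of at most $\pi/M$. For candidates at angle $\theta\ge2\sigma$, the images are $X$ and $X\cos\theta+Y\sin\theta$, where $X,Y$ are independent standard Gaussians in the plane. Alignment is impossible if $\theta=\pi$. Otherwise, in coordinates with $X$ on the first axis, it requires
$$|Y_2|\le\tan(\pi/M)\big(|X|(\cot\theta)_++|Y_1|\big),$$
which has probability $O(1/(M\sigma))$.

Put $\mu'=\gamma/(8(M+1))$. By Markov's inequality, each of the following events has probability at least $3/4$.

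1. Aligned pairs from different cells have $(p\times p)$-mass at most $\gamma/3$.
2. For every $l$, we have $p\{c:|c\cdot\xi_l|\le\mu'\}\le\gamma/2$.
3. For every $l$, we have $|\xi_l|^2\le8d$.

Suppose all three hold. Let $P_l=\frac12p(\bot)+p\{c:c\cdot\xi_l>0\}$. Almost surely $P_M=1-P_0$. Negating $g$ and $g'$ if necessary, we may assume $P_0\le1/2$.

The candidates whose sign turns positive at step $l$ are pairwise aligned. If they have mass $\lambda$, then their pairs from different cells have mass at least $\lambda(\lambda-1/3)$. By event 1, $\lambda\le1/3+\gamma$. So the first $l$ with $P_l\ge1/3-\gamma/2$ also has $P_l\le2/3+\gamma/2$.

By events 2 and 3, the vector $\xi=\xi_l/\sqrt{8d}$ works with $\mu=\mu'/\sqrt{8d}$. The conclusion can be checked directly, so we repeat until it holds. ∎

A single cell may carry almost all the weight, so we need to discount the leader. Our potential serves the same purpose as the treatment of heavy vertices by Dereniowski et al. [2019]. For weights $\omega$ with total $\omega_{\rm tot}$ and with $\omega(\bot)>0$, define
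$$\Psi(\omega)=\min_{\text{cells }Q,\ s\ge1}\Big\{s^{-2}\,\omega(Q)+s\,\big(\omega_{\rm tot}-\omega(Q)\big)\Big\}.\tag{8}$$
Take a minimizer $(Q,s)$. Multiply the weights in $Q$ by $s^{-2}$ and all others by $s$, then divide by $\Psi$. We call the result the *discounted distribution*.

This distribution satisfies the hypothesis of Lemma 4.4. If $s>1$, the derivative in $s$ vanishes, which says that $Q$ has mass exactly $1/3$. Then either a second cell has mass at least $1/3$, or all cells have mass at most $1/3$. If $s=1$, the derivative at $1$ is nonnegative for every cell, which says that every cell has mass at most $1/3$.

### 4.6 Putting it together

Choose an integer $J$ such that $\gamma=1/J$ satisfies $\rho<1/3-10\gamma$. After discarding fewer than $J$ queries, we may assume that $J$ divides $n$ and that $L\le(1/3-10\gamma)n$. Set $\alpha_{J+1}=\mu$, and for $j=J,\dots,1$ set
$$\tau_j=\gamma\,\alpha_{j+1}^{C_3+1}/2,\qquad\alpha_j=\gamma\mu\tau_j/4 .$$
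These numbers increase with $j$, and all are at least $(\epsilon\delta/d)^{O(1)}$.

> **Algorithm 4. The algorithm $A_2$**
>
> 1. Draw the cells. Set $V_1=\{0\}$ and $\omega(\bot)=1$.
> 2. For each epoch $j=1,\dots,J$:
>    - Halve $\omega(\bot)$. Spread the removed weight evenly over the candidates in a $\mu/4$-net of the unit sphere of $V_j$, or discard it if there are none. Keep all earlier candidates.
>    - Run Algorithm 3 in $V_j^\perp$ with $\gamma n$ queries, precision $\alpha_{j+1}$ and failure probability $\delta/(4J)$. Whenever it needs a query $z\sim N(0,\Sigma)$:
>      - Find $\xi\in V_j$ by applying Lemma 4.4 to the discounted distribution.
>      - By rejection sampling, obtain an example $x=z+z'$, where $z'$ is independent of $z$ and uniform in the ball of radius $\alpha_j$ about $\tau_j\xi$ in $V_j$.
>      - Request the label $y$ of $x$, and give $(z,y)$ to Algorithm 3.
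>      - Multiply $\omega(\bot)$ by $1-\gamma/2$. Multiply $\omega(c)$ by $1-\gamma$ for every $c$ with $y\,c\cdot\xi\le-\mu$.
>    - Let $V_{j+1}=V_j+U$, where $U$ is the output of Algorithm 3.
> 3. Output any candidate in the cell that minimizes (8).

If $V_j^\perp=\{0\}$, we take $z=0$ in all $\gamma n$ queries and set $U=\{0\}$.

*Proof of Theorem 1.2.* We begin with the resources. Every $V_j$ has constant dimension, so every net has size at most $N=\mu^{-O(1)}$. The law of each query has an explicit density relative to $N(0,I)$. This density is at most $(O(1)/\alpha_j)^{\dim V_j}(\det\Sigma)^{-1/2}$, which is $(d/(\epsilon\delta))^{O(1)}$ by Theorem 4.1. So rejection sampling takes polynomial expected time. For large enough $C$, every epoch is long enough for Theorem 4.1.

Each query has one of two meanings, depending on the distance from $w^*$ to $V_j$.

*Far epochs: $\mathrm{dist}(w^*,V_j)>\alpha_{j+1}$.* Here $w^*\cdot z$ is Gaussian with standard deviation at least $\alpha_{j+1}^{C_3+1}$, while $|w^*\cdot z'|\le2\tau_j$. So the correct label of $x$ equals $\mathrm{sign}(w^*\cdot z)$, except with conditional probability at most $\gamma$.

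*Near epochs: $\mathrm{dist}(w^*,V_j)\le\alpha_j$.* Here $w^*\cdot z$ has standard deviation at most $\alpha_j$. So $|w^*\cdot z|<\alpha_j/\gamma=\mu\tau_j/4$, except with conditional probability at most $\gamma$. Also $|w^*\cdot z'-\tau_jw^*\cdot\xi|\le\alpha_j\le\mu\tau_j/4$. Apart from these exceptions, the correct label equals $\mathrm{sign}(w^*\cdot\xi)$ whenever $|w^*\cdot\xi|\ge\mu/2$.

By Azuma's inequality and a union bound, all of the following hold with probability $1-\delta$:

- the event (7);
- at most a $2\gamma$ fraction of the queries in each far or near epoch are exceptions;
- in every far epoch, the conclusion of Theorem 4.1 holds for the normalized projection of $w^*$ onto $V_j^\perp$.

Assume these events. Let $j^*$ be the first near epoch, or $J+1$ if there is none. Since the distances decrease and the $\alpha_j$ increase, all epochs from $j^*$ on are near.

Consider an epoch $j\le j^*-2$. Then $\mathrm{dist}(w^*,V_{j+1})>\alpha_{j+1}$. So epoch $j$ is far, and its decoder did not reach precision $\alpha_{j+1}$. By Theorem 4.1, at least a $1/2-3\gamma$ fraction of the answers in this epoch were lies.

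Let $t=(j^*-1)\gamma n$ be the number of queries before epoch $j^*$. The number of lies among them is at least
$$(1/2-3\gamma)(t-\gamma n)\ge t/2-4\gamma n.\tag{9}$$
If $t=n$, this exceeds $L$. Hence $j^*\le J$.

The net of epoch $j^*$ contains a point $c^*$ within $\mu/2$ of $w^*$. By (7), $c^*$ is a candidate in the cell of $w^*$. It enters with weight at least
$$2^{-J}N^{-1}(1-\gamma/2)^t\ge2^{-J}N^{-1}(1-\gamma)^{t/2}.$$
Whenever $c^*$ is penalized afterwards, we have $y\,w^*\cdot\xi\le-\mu/2$. So either that answer is a lie or the query is an exception. By (9), $c^*$ is penalized at most $L-t/2+6\gamma n$ times. Its final weight therefore satisfies
$$\omega(c^*)\ge2^{-J}N^{-1}(1-\gamma)^{(1/3-4\gamma)n}\ge2^{-J}N^{-1}e^{-\gamma(1/3-3\gamma)n}.\tag{10}$$

Now consider $\Psi$, which starts at $1$. Moving weight from $\bot$ to candidates cannot increase it, since $\bot$ always has the larger multiplier in (8). At a query, evaluate (8) on the new weights at the old minimizer. By Lemma 4.4, either answer multiplies this value by at most $1-\gamma(1/3-\gamma)$. So at the end
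$$\Psi\le e^{-\gamma(1/3-\gamma)n}.\tag{11}$$

Since $2\gamma^2n>\ln(2^JN)$, inequalities (10) and (11) give $\omega(c^*)>\Psi$. A candidate outside the minimizing cell contributes at least its own weight to $\Psi$. Hence the minimizing cell contains $c^*$, and so it is the cell of $w^*$. By (7), the output has error at most $\epsilon$. ∎

## 5. Discussion

For Gaussian examples, restricting the learner to polynomial time and to sampled queries does not lower the fraction of lies it can tolerate. Three questions remain open.

First, the exponent in Theorem 1.2 grows rapidly as $\rho$ approaches $1/3$. We do not know whether a fixed polynomial suffices.

Second, Algorithm 4 queries regions of probability far below $\epsilon$, so our analysis of it does not allow noise of rate $\Omega(\epsilon)$ in the example oracle. Theorem 1.1 handles both adversaries together, but only for a small constant fraction of lies.

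Third, we have not determined the exact threshold for general log-concave distributions. Lemma 4.2 relies on Gaussian conditioning, and for asymmetric distributions a polynomial-size sample need not contain evenly balanced queries.

## Appendix A. Proof of Proposition 1.3

By Lemma 3.1(a), there are three targets whose pairwise disagreements exceed $2\epsilon$. Charge a target whenever an answer contradicts it, and call it alive while it has at most $L$ charges.

Consider the following rule, which does not depend on the true target. While all three targets are alive, answer with their majority label. Once one has died, agree with the survivor that has more charges.

Each answer charges at most one living target, and the first death uses $L+1$ charges. So within $3L+1$ queries, the other two targets receive at most $2L$ charges in total. The rule then keeps both alive. Thus at least two targets are alive at the end, and the output has error greater than $\epsilon$ for at least one of them.

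It follows that, for some fixed target, with probability at least $1/3$ that target is alive and the output fails for it. Make it the true target. Let the oracle follow the rule unless doing so would exceed $L$ lies. On every run in which this target stays alive, the interaction is unchanged. So the algorithm fails with probability at least $1/3$. ∎

## Appendix B. Pools known to the adversary

When $\eta=0$, our results also hold if all examples come from an i.i.d. pool that the adversary sees in advance. The proof is a subsampling argument in the spirit of Blanc [2023].

By Markov's inequality, we may stop the learner after $N$ examples, where $N$ is $1/\delta$ times the expected number. This costs $\delta$ in failure probability. Take a pool of size $N+N(n+1)/\delta^2$, and serve each call with a uniformly random unread point.

At any time, the unread points are independent of each other, of the points already read, and of the learner's coins. The answers can be encoded in $n+1$ bits. So the mutual informations between the individual unread points and the learner's history sum to at most $n+1$. Given the history, the next point therefore has expected Kullback–Leibler divergence at most $\delta^2/N$ from $D$.

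By the chain rule and Pinsker's inequality, the whole interaction is within total variation distance $\delta$ of one that uses fresh examples and a randomized oracle depending only on the history. Theorems 1.1 and 1.2 apply to the latter interaction, so the total failure probability is at most $3\delta$.
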